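# Approximation Thresholds for No-Even-Split and Hypergraph $s$-$t$ Cuts with Growing Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cardinality-based minimum $s$-$t$ cut problem charges a penalty $w_i$ for each hyperedge with $i$ nodes on its smaller side. We study $r$-uniform hypergraphs for fixed $r\ge4$, with $w_1=1$ and positive penalties that may depend on the number of nodes $n$. Adriaens et al. (2024) approximated the problem by projecting onto submodular penalties, and proved hardness of order $\min(n,w_i)^{1-\epsilon}$. We show that on weighted hypergraphs with finite penalties, projection is optimal up to a factor depending only on $r$, assuming $\mathrm P\ne\mathrm{NP}$, except in one explicit parity case. For simple unweighted hypergraphs outside that case, the best ratio is $\min(w_{\max},n^{r-1}/\log n)/w_{\min}$ up to a factor $(\log\log n)^{O(1)}$, assuming the Exponential Time Hypothesis (ETH). For No-Even-Split on such hypergraphs the threshold is sharp: every constant multiple of $n^3/\log n$ is achievable, and $o(n^3/\log n)$ is impossible under ETH. In the parity case, linear algebra can beat the projection guarantee by an unbounded factor. For $r=4$ we determine its approximability up to a factor $n^\epsilon$, assuming $\mathrm P\ne\mathrm{NP}$.

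## 1 Introduction

A cut can divide a hyperedge evenly, separate a single node from it, or do something in between. Cardinality-based splitting functions price these outcomes differently. Veldt et al. (2022) showed that the resulting $s$-$t$ cut problem reduces to a graph cut when the penalties are submodular. At the other extreme, a very large penalty acts as a prohibition. The standard example is No-Even-Split, which asks for a minimum $s$-$t$ cut of a 4-uniform hypergraph with no $(2,2)$ split (Aksoy et al., 2023).

Adriaens et al. (2024) proved NP-hardness for all non-submodular penalties with $w_1>0$, and found the best projection onto submodular penalties. Using a theorem of Ene et al. (2015), they showed that its ratio is optimal for several families of fixed penalties under the Unique Games Conjecture, of which a proof has since been announced (OpenAI, 2026). These reductions have imperfect completeness and do not cover penalties that grow with the instance. For that regime, Adriaens et al. ruled out ratios $O(\min(n,w_i)^{1-\epsilon})$, and hence $O(n^{1-\epsilon})$ for No-Even-Split. To our knowledge, these are the best previous bounds for large penalties.

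**The present work: thresholds for arbitrary growth rates.** We determine how far these bounds can be raised. The answer depends on whether the penalties are in the *parity case*, where $r$ is even, all the cheapest splits have even sides, and all the most expensive splits have odd sides.

Outside this case, we prove that the projection ratio for weighted hypergraphs is optimal up to a factor depending only on $r$, unless $\mathrm P=\mathrm{NP}$. The same holds for simple unweighted hypergraphs while $w_{\max}\le n^{r-1-\epsilon}$. Near $w_{\max}=n^{r-1}/\log n$ a different algorithm takes over, and under ETH it is optimal up to a power of $\log\log n$. For No-Even-Split we remove that last factor and obtain the threshold $n^3/\log n$. None of these results uses unique games.

The parity case is a real exception. For $r=4$ it consists of the penalties $w_2<1$. Here projection guarantees $1/w_2$, while the best ratio is $\min(n,1/w_2)$ up to a factor $n^\epsilon$, unless $\mathrm P=\mathrm{NP}$. This lower bound builds on a recent theorem of Song (2026).

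## 2 Technical Preliminaries

### 2.1 Cardinality-based cuts with growing penalties

Fix $r\ge4$ and let $q=\lfloor r/2\rfloor$. Let $\mathcal H=(\mathcal V,\mathcal E)$ be an $r$-uniform hypergraph on $n$ nodes with terminals $s$ and $t$. An $s$-$t$ cut is a set $S\subseteq\mathcal V$ containing $s$ but not $t$. For $1\le i\le q$, a hyperedge $e$ is an *$i$-split* if $|e\cap S|\in\{i,r-i\}$, and it then costs $w_i$.

The problem $\mathrm{CBcut}(r,\mathbf w)$ asks for a cut of minimum total cost in a hypergraph that is unweighted and *simple*, meaning that no hyperedge is repeated. In $\mathrm{WghtCBcut}(r,\mathbf w)$, each hyperedge has a nonnegative rational weight that multiplies its cost.

Throughout, $\mathbf w=\mathbf w(n)$ is a *schedule*: $w_1=1$, every other entry is a positive rational or $\infty$, and $\mathbf w(n)$ is computable in time polynomial in $n$. Its smallest and largest entries are $w_{\min}$ and $w_{\max}$. No-Even-Split is $\mathrm{CBcut}(4,(1,\infty))$. Approximation algorithms are deterministic, run in polynomial time, and must meet their guarantee for all sufficiently large $n$.

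**The projection ratio.** For finite penalties, let $h$ be the least nondecreasing concave function with $h(0)=0$ and $h(i)\ge w_i$. The projection of Adriaens et al. (2024) guarantees the ratio $\rho=\max_i h(i)/w_i$. Since $w_{\max}/q\le h(i)\le w_{\max}$ for $1\le i\le q$,

$$\frac{w_{\max}}{q\,w_{\min}}\le\rho\le\frac{w_{\max}}{w_{\min}}.\tag{1}$$

**Hard pairs.** A pair $(i,j)$ of distinct indices in $\{1,\dots,q\}$ is *hard* unless $r$ is even, $i$ is even and $j$ is odd. In particular, $(1,j)$ is hard for every $j\ge2$. Define

$$\tau^*=\max_{(i,j)\text{ hard}}\frac{w_j}{w_i},\qquad \tau(m)=\max_{(i,j)\text{ hard}}\frac{\min(w_j,\;n^{r-1}/m)}{w_i}.$$

The vector $\mathbf w$ is in the *parity case* if $r$ is even, every index attaining $w_{\min}$ is even, and every index attaining $w_{\max}$ is odd. Otherwise some hard pair has $w_i=w_{\min}$ and $w_j=w_{\max}$, so

$$\tau^*=\frac{w_{\max}}{w_{\min}},\qquad \tau(m)=\frac{\min(w_{\max},\;n^{r-1}/m)}{w_{\min}}.\tag{2}$$

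### 2.2 Label Cover and block sensitivity

We use ETH in the following equivalent form (Impagliazzo et al., 2001): for some $\eta_0>0$, 3SAT with $N$ clauses cannot be solved in time $O(2^{\eta_0N})$.

A Label Cover instance is a bipartite graph with an alphabet for each side, $\Sigma_L$ and $\Sigma_R$, and a map $\pi_e:\Sigma_L\to\Sigma_R$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labeling. We assume there are no isolated vertices.

**Theorem 1** (Bafna et al., 2024, Theorem 1.2). *For every $\delta>0$ there are a constant $C'$ and a polynomial-time reduction from 3SAT with $N$ clauses to Label Cover with at most $N(\log N)^{C'}$ edges and alphabets of size $O_\delta(1)$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\delta$.*

The *block sensitivity* of $f:2^\Sigma\to\{0,1\}$ is the largest $M$ for which there are a set $Z$ and disjoint sets $B_1,\dots,B_M$ with $f(Z\triangle B_b)\ne f(Z)$ for all $b$. A *certificate* for $f$ at $X$ is a set $I$ such that $f(X')=f(X)$ whenever $X'\cap I=X\cap I$.

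**Lemma 2** (Nisan, 1991). *A function with block sensitivity at most $\beta$ has a certificate of size at most $\beta^2$ at every input.*

## 3 Approximation Hardness for Growing Penalties

This section proves our two main lower bounds.

**Theorem 3.** *For every $r\ge4$ there are constants $c,C>0$ such that the following hold for every schedule $\mathbf w$.*

1. *If the penalties are finite, $\mathrm{WghtCBcut}(r,\mathbf w)$ has no $c\,\tau^*$-approximation unless $\mathrm P=\mathrm{NP}$.*
2. *For every $\epsilon>0$, $\mathrm{CBcut}(r,\mathbf w)$ has no $c\,\tau(n^\epsilon)$-approximation unless $\mathrm P=\mathrm{NP}$.*
3. *Under ETH, $\mathrm{CBcut}(r,\mathbf w)$ has no $c\,\tau\big(\log n\,(\log\log n)^C\big)$-approximation.*

**Theorem 4.** *Under ETH, No-Even-Split has no $o(n^3/\log n)$-approximation.*

For a hard pair $(i,j)$, we show that it is hard to avoid $j$-splits even when some cut uses only $i$-splits. This is a symmetric Boolean promise constraint satisfaction problem, so its decision complexity falls under the dichotomy of Ficak et al. (2019). We need a quantitative version and prove it directly. We follow the approach of Austrin et al. (2017), which decodes each function that passes all local tests to a short list of labels.

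### 3.1 Functions that avoid one type of split

Fix a hard pair $(i,j)$. A tuple $(X_1,\dots,X_r)$ of subsets of $\Sigma$ is *cheap* if every element of $\Sigma$ lies in exactly $0$, $i$, $r-i$ or $r$ of them. A function $f:2^\Sigma\to\{0,1\}$ is *safe* if $\sum_a f(X_a)\notin\{j,r-j\}$ for every cheap tuple.

**Lemma 5.** *There is a constant $\beta=\beta(r)$ such that, for every hard pair, all safe functions have block sensitivity at most $\beta$. For the pair $(1,2)$, they have block sensitivity at most 1.*

*Proof.* Let $f$ be safe, and take $Z,B_1,\dots,B_M$ as in the definition of block sensitivity. For $J\subseteq[M]$, put

$$g(J)=f\Big(Z\,\triangle\bigcup_{b\in J}B_b\Big)\oplus f(Z).$$

Then $g(\emptyset)=0$ and $g(\{b\})=1$ for all $b$. Suppose that each index lies in either $0$ or $i$ of the sets $J_1,\dots,J_r$. The corresponding subsets of $\Sigma$ form a cheap tuple, and therefore

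$$\sum_{a=1}^r g(J_a)\notin\{j,r-j\}.\tag{3}$$

If $(i,j)=(1,2)$ and $M\ge2$, the sets $\{1\},\{2\},\emptyset,\dots,\emptyset$ violate (3). This proves the second claim.

For the first claim, let $D=i(i+4)$, $\Delta=D+i+2$ and $W=\{D-1,\dots,\Delta\}$. Suppose that $M$ is sufficiently large in terms of $r$. By Ramsey's theorem, there are $r\Delta$ indices such that $g(J)=\gamma(|J|)$ for all sets $J$ of at most $\Delta$ of these indices, for some function $\gamma$. We have $\gamma(0)=0$ and $\gamma(1)=1$.

Let $p=r-j$. Since $i\ne j$ and both are at most $r/2$, we have $p\ge i+1$. We choose $z\in\{0,1\}$ and $d_1,\dots,d_p\in W$ such that

$$\gamma(d_1)=\dots=\gamma(d_p)=1-z\qquad\text{and}\qquad i\ \text{ divides }\ d_1+\dots+d_p+jz.$$

There are three cases.

- **Two consecutive values $d,d+1\in W$ have $\gamma(d)=\gamma(d+1)$.** Set $z=1-\gamma(d)$ and take each $d_a$ from $\{d,d+1\}$. Since $p\ge i$, the sum can have any residue modulo $i$.
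- **Some $d\in\{D,D+i\}$ has $\gamma(d)=1$.** Set $z=0$ and let every $d_a$ equal $d$.
- **Neither holds.** Then $\gamma$ alternates on $W$ and vanishes at $D$ and $D+i$, so $i$ is even. If $j$ is even, set $z=1$ and take each $d_a$ from $\{D,D+2\}$. The sum can then have any even residue modulo $i$. If $j$ is odd, then $r$ is odd because the pair is hard, so $p$ is even. Set $z=0$, and use $D-1$ and $D+1$ equally often.

Put $d_{p+1}=\dots=d_r=z$ and write $\sum_{a=1}^r d_a=i\ell$. We have $i\ell\ge(i+1)(D-1)\ge i\Delta$, so $\Delta\le\ell\le r\Delta$. List $\ell$ of the chosen indices, repeat the list $i$ times, and divide the result into consecutive segments of lengths $d_1,\dots,d_r$. No segment repeats an index, because $d_a\le\ell$.

The segments are thus sets $J_a$ of size $d_a$ that cover each listed index exactly $i$ times. They satisfy $\sum_a g(J_a)=p(1-z)+jz\in\{j,r-j\}$, contradicting (3). ∎

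### 3.2 Reduction from Label Cover

Let $\Psi$ be a Label Cover instance with $m$ edges. We introduce Boolean variables $s$ and $t$, together with

- $F_u(X)$ for each left vertex $u$ and each $X\subseteq\Sigma_L$,
- $F_v(Y)$ for each right vertex $v$ and each $Y\subseteq\Sigma_R$,
- $F_e(X)$ for each edge $e$ and each $X\subseteq\Sigma_L$.

A *test* is an $r$-tuple of variables, possibly with repetitions. It *fails* if exactly $j$ or $r-j$ of its entries equal 1. The *equality test* for two variables lists the first $j$ times and the second $r-j$ times, so it fails exactly when they differ.

Each edge $e=(u,v)$ has the test $(F_e(X_1),\dots,F_e(X_r))$ for every cheap tuple. It also has equality tests, for all $X$ and $Y$, expressing

$$F_e(X)=F_u(X),\qquad F_e(\pi_e^{-1}(Y))=F_v(Y),\qquad F_e(\Sigma_L)=s,\qquad F_e(\emptyset)=t.$$

To build $\mathcal H$, give each variable a group of $2r$ nodes. The source and sink belong to the groups of $s$ and $t$. For each test, include every hyperedge formed by $r$ distinct nodes whose $a$-th node belongs to the group of the $a$-th variable. Each hyperedge is included once. Different edges of $\Psi$ produce different hyperedges, since every test of $e$ involves $F_e$.

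This uses $O(m)$ nodes and hyperedges. Let $n\ge C_0m$, where $C_0\ge8r$ is a sufficiently large integer depending on $r$ and the alphabet sizes. Add nodes until there are $n$, and use them to extend the groups of $s$ and $t$ to disjoint sets $K_s$ and $K_t$ of size at least $n/4$. As in Adriaens et al. (2024), we pin these sets by making all their $r$-subsets hyperedges.

Call a cut *intact* if it divides neither $K_s$ nor $K_t$. If one of these sets is divided, any $r-1$ nodes from its larger part and one node from its smaller part form a 1-split. A cut that is not intact therefore has at least

$$\binom{\lceil n/8\rceil}{r-1}\ge c_1n^{r-1}\tag{4}$$

1-splits inside $K_s$ or $K_t$, for a constant $c_1=c_1(r)\in(0,1/2]$.

**Lemma 6.** *Let $\delta=1/(2\beta^4)$.*

1. *If $\Psi$ has value 1, some intact cut splits at most $C_0m$ hyperedges, and all of them are $i$-splits.*
2. *If $\Psi$ has value at most $\delta$, every intact cut has at least $m/2$ $j$-splits.*
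3. *If $(i,j)=(1,2)$ and $\Psi$ has value less than 1, every intact cut has a 2-split.*

*Proof.* For part 1, take a satisfying labeling. Set $s=1$ and $t=0$. Let $F_u(X)$ indicate whether $X$ contains the label of $u$, define $F_v$ likewise, and let $F_e=F_u$ for $e=(u,v)$. Every equality holds, and every other test has $0$, $i$, $r-i$ or $r$ ones. The set $K_s$, together with the groups of the variables equal to 1, is the required cut.

Now consider any intact cut. Give each variable the value 1 if at least $r$ nodes of its group are on the source side, and 0 otherwise. Then $s=1$ and $t=0$. At least $r$ nodes in each group agree with its variable, so every failed test yields a $j$-split. Call an edge of $\Psi$ *good* if none of its tests fails. The number of $j$-splits is at least the number of edges that are not good.

Suppose $e=(u,v)$ is good. Then $F_u=F_e$ is safe and $F_u(\Sigma_L)=1$. Preimages of cheap tuples are cheap, so $F_v(Y)=F_u(\pi_e^{-1}(Y))$ is also safe, and $F_v(\emptyset)=0$. By Lemmas 2 and 5, we can fix a certificate $I_u$ for $F_u$ at $\Sigma_L$ and a certificate $I_v$ for $F_v$ at $\emptyset$, both of size at most $\beta^2$. We make this choice once for each vertex incident to a good edge.

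Let $Y=\pi_e(I_u)$. Since $\pi_e^{-1}(Y)\supseteq I_u$, we have $F_v(Y)=1$, and so $Y$ meets $I_v$. Labeling each vertex by a uniformly random element of its certificate therefore satisfies each good edge with probability at least $\beta^{-4}$.

If the value is at most $\delta$, then at most half of the edges are good, which proves part 2. For the pair $(1,2)$ the certificates can be taken to be singletons. The labeling then satisfies every good edge, which proves part 3. ∎

*Proof of Theorem 3.* Apply Theorem 1 to a formula with $N$ clauses, using the $\delta$ of Lemma 6. Then $C_0$ and $C'$ depend only on $r$. In each part below, we first choose $n$, then compute $\mathbf w(n)$, and then build $\mathcal H$ for the hard pair attaining the relevant maximum.

A satisfiable formula gives a cut of cost at most $C_0mw_i$. For an unsatisfiable formula, Lemma 6 and (4) show that every cut costs at least $\min(mw_j/2,\;c_1n^{r-1})$. The ratio of these bounds is at least

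$$\frac{c_1}{C_0}\cdot\frac{\min(w_j,\;n^{r-1}/m)}{w_i}.$$

An algorithm with a smaller guarantee decides satisfiability in time polynomial in $n$ and $N$. Set $c=c_1/(2C_0)$.

For part 1, take $n=C_0m$. Give the hyperedges inside $K_s$ and $K_t$ weight $mw_j$, and all others weight 1. Cuts that are not intact now cost at least $mw_j$, so the gap is at least $w_j/(2C_0w_i)>c\,\tau^*$.

For part 2, take $n=C_0m^{\lceil1/\epsilon\rceil}$, so that $m\le n^\epsilon$.

For part 3, take $n=2^{\lceil N/\log N\rceil}$. For large $N$ we have $n\ge C_0m$ and $m\le\log n\,(\log\log n)^{C'+2}$. With $C=C'+2$, the assumed algorithm would solve 3SAT in time $2^{o(N)}$. ∎

*Proof of Theorem 4.* Take a formula with $N$ clauses, each on three distinct variables. Form a Label Cover instance with the clauses on the left and the variables on the right. A clause is labeled by one of its seven satisfying assignments, and each edge checks the value of one variable. This instance has $m=3N$ edges, and it has value 1 exactly when the formula is satisfiable.

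Fix $\eta>0$ and build $\mathcal H$ with $r=4$, $(i,j)=(1,2)$ and $n=2^{\lceil\eta N\rceil}$. A satisfiable formula gives a cut of cost at most $3C_0N$. Otherwise no intact cut has finite cost, by part 3 of Lemma 6, so the optimum is at least $c_1n^3$. The gap is at least

$$\frac{c_1\eta}{3C_0}\cdot\frac{n^3}{\log_2n}.$$

An $o(n^3/\log n)$-approximation thus decides all sufficiently large formulas in time $2^{O(\eta N)}$, where the constant in the exponent does not depend on $\eta$. Taking $\eta$ small contradicts ETH. ∎

## 4 Matching Approximation Algorithms

By (1) and (2), projection matches part 1 of Theorem 3 outside the parity case. We now give the upper bound for simple unweighted hypergraphs.

**Theorem 7.** *For every $r\ge4$, every schedule and every constant $K\ge1$, $\mathrm{CBcut}(r,\mathbf w)$ can be approximated within*

$$\frac{\min\big(w_{\max},\;n^{r-1}/(K\log n)\big)}{w_{\min}}.$$

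*In particular, No-Even-Split can be approximated within $n^3/(K\log n)$.*

The logarithmic factor comes from an exact algorithm for cuts that split few hyperedges.

**Theorem 8.** *For any penalties and any $k\ge1$, a cheapest $s$-$t$ cut among those splitting at most $k$ hyperedges can be found, if one of finite cost exists, in time $2^{O(rk)}$ times a polynomial in the input size.*

*Proof of Theorem 7.* Apply Theorem 8 with $k=\lceil K\log n\rceil$, which takes polynomial time. If an optimal cut splits at most $k$ hyperedges, we find an optimal cut. Otherwise the optimum is at least $kw_{\min}$, while the cut $\{s\}$ costs at most $n^{r-1}$ because the hypergraph is simple. When $w_{\max}$ is finite, we also run projection. The cheapest of these cuts has the claimed ratio by (1). ∎

Comparing Theorems 3 and 7 through (2) gives the following.

**Corollary 9.** *Suppose the schedule is never in the parity case. Under ETH, the ratio in Theorem 7 is optimal up to a factor $(\log\log n)^{O(1)}$. If $w_{\max}\le n^{r-1-\epsilon}$ for a fixed $\epsilon>0$, then projection is optimal for $\mathrm{CBcut}(r,\mathbf w)$ up to a factor depending only on $r$, unless $\mathrm P=\mathrm{NP}$.*

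It remains to prove Theorem 8. For the analogous problem on weighted graphs, flow augmentation gives the dependence $2^{O(k\log k)}$ (Kim et al., 2021), which is too slow when $k=\log n$. Kumabe (2026) recently obtained single-exponential algorithms for Minimum Bisection and Matching Cut, using important cuts and a new unbreakable decomposition. We need a version for hypergraphs with arbitrary penalties, so we include a proof. It combines recursive understanding (see Chitnis et al., 2016), the uncrossing of well-linked sets (see Korhonen, 2025), and the following standard fact about important separators.

**Lemma 10** (Marx, 2006; Chen et al., 2009; see Cygan et al., 2015, Chapter 8). *Let $a,z$ be nonadjacent vertices of a graph $G$. In time $4^b|G|^{O(1)}$ one can list at most $4^b$ vertex separators between $a$ and $z$, each of size at most $b$, with the following property. For every such separator $D$ of size at most $b$, the component of $a$ in $G-D$ is contained in the component of $a$ in $G-D'$ for some listed $D'$.*

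### 4.1 Tables and well-linked sets

We may assume that neither terminal is isolated. Add a dummy hyperedge $\{s,t\}$, which is never charged and is not part of $\mathcal E$. For a set $Y$ of hyperedges, let $V(Y)$ be their union. Its *boundary* $\operatorname{bd}(Y)$ consists of the nodes of $V(Y)$ that also lie in a hyperedge outside $Y$, possibly the dummy. The function $\lambda(Y)=|\operatorname{bd}(Y)|$ is the all-or-nothing cut function of the dual hypergraph, so it is symmetric and submodular.

The *table* of $Y\subseteq\mathcal E$ has an entry for each $P\subseteq\operatorname{bd}(Y)$ and each $0\le\ell\le k$. The entry is the least cost on $Y$ of a set $S\subseteq V(Y)$ that has $S\cap\operatorname{bd}(Y)=P$ and splits at most $\ell$ hyperedges of $Y$. Each finite entry is stored with a minimizer. Our goal is the entry $(\{s\},k)$ in the table of $\mathcal E$.

**Combining tables.** Suppose $U$ is partitioned into sets with known tables. Let $N$ be the union of their boundaries, so that $N\supseteq\operatorname{bd}(U)$. Once $S\cap N$ is fixed, the parts interact only through the budget $\ell$, which can be divided by dynamic programming. Given a node set $F$, we can therefore optimize any entry of $U$ over all $S$ with $S\cap N\subseteq F$, in time $2^{|F|}$ times a polynomial. Taking $F=N$ gives the exact entry.

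A set $Y$ is *well-linked* if every partition $(Y_1,Y_2)$ of it has $\max(\lambda(Y_1),\lambda(Y_2))\ge\lambda(Y)$. For a partition, write

$$P_1=\operatorname{bd}(Y)\setminus V(Y_2),\qquad P_2=\operatorname{bd}(Y)\setminus V(Y_1),\qquad M=\big(V(Y_1)\cap V(Y_2)\big)\setminus\operatorname{bd}(Y).$$

Then $\lambda(Y_1)=\lambda(Y)+|M|-|P_2|$, and symmetrically for $Y_2$. Hence $Y$ is well-linked exactly when all of its partitions satisfy

$$\min(|P_1|,|P_2|)\le|M|.\tag{5}$$

Let $b=2rk$. The algorithm maintains a partition of $\mathcal E$ into *clusters*. Each cluster is well-linked, has at most $b$ boundary nodes, and has a known table. Initially the clusters are the single hyperedges.

**Lemma 11.** *Let $U$ be a union of clusters. In time $3^{\lambda(U)}$ times a polynomial, we can either confirm that $U$ is well-linked or partition it into two unions of clusters, each with boundary smaller than $\lambda(U)$.*

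*Proof.* For each pair of disjoint sets $Q_1,Q_2\subseteq\operatorname{bd}(U)$, delete the other boundary nodes. Then use maximum flow to find a smallest set of non-boundary nodes separating $Q_1$ from $Q_2$ in $U$, if one exists. Suppose it has fewer than $\min(|Q_1|,|Q_2|)$ nodes. Then the hyperedges containing a node still reachable from $Q_1$ form one side of a partition violating (5). Conversely, any violating partition is detected by taking $Q_1=P_1$ and $Q_2=P_2$.

Let $(U_1,U_2)$ be a violating partition and let $Y\subseteq U$ be a cluster. Since $Y$ is well-linked, we may assume that $\lambda(Y\cap U_1)\ge\lambda(Y)$. Submodularity and symmetry give

$$\lambda(U_1\cup Y)\le\lambda(U_1)+\lambda(Y)-\lambda(Y\cap U_1),\qquad \lambda(U_2\setminus Y)\le\lambda(U_2)+\lambda(Y)-\lambda(Y\cap U_1).$$

Moving all of $Y$ into $U_1$ thus increases neither boundary size. We do this for each cluster in turn. ∎

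**Lemma 12.** *If $U$ is well-linked and its entry $(P,\ell)$ is finite, then $|P|\le rk$ or $|\operatorname{bd}(U)\setminus P|\le rk$.*

*Proof.* Let $S$ be a minimizer. Let $A$ be the union of the hyperedges of $U$ that it splits, so $|A|\le rk$. Partition $U$ into the set $Y_1$ of hyperedges meeting $S$ and the rest. Then $P_1\supseteq P$, $P_2\supseteq\operatorname{bd}(U)\setminus(P\cup A)$ and $M\subseteq A\setminus\operatorname{bd}(U)$. By (5), either $|P|\le|M|\le|A|$, or $|\operatorname{bd}(U)\setminus P|\le|M|+|A\cap\operatorname{bd}(U)|\le|A|$. ∎

When $P$ is small, we can enclose a minimizer in one of a few sets with small boundary.

**Lemma 13.** *Let $P\subseteq\operatorname{bd}(U)$ with $|P|\le rk$. In time $4^b$ times a polynomial, we can list at most $4^b$ sets $Z\subseteq U$ with $\lambda(Z)\le b$ such that every finite entry $(P,\ell)$ has a minimizer contained in some $V(Z)$.*

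*Proof.* Form a graph $G$ on $V(U)$ by joining nodes that share a hyperedge of $U$. Add a vertex $a$ adjacent to $P$ and to all neighbors of $P$, and a vertex $z$ adjacent to $\operatorname{bd}(U)$.

For each separator $D'$ listed by Lemma 10, let $\{a\}\cup R$ be the component of $a$ in $G-D'$. Output the set $Z$ of hyperedges of $U$ that meet $P\cup R$. Every node of $V(Z)$ lies in $R\cup D'$. A node of $R$ is outside $\operatorname{bd}(U)$ and has all its hyperedges in $Z$. Hence $\operatorname{bd}(Z)\subseteq D'$.

Take an inclusion-minimal minimizer $S$. Every component of $G[S]$ meets $P$, since removing any other component from $S$ only makes some hyperedges unsplit. Define $A$ as in the previous proof, and let $D=P\cup(A\setminus S)$. Then $|D|\le b$, and the component of $a$ in $G-D$ is exactly $\{a\}\cup(S\setminus P)$. For some listed separator we therefore have $S\subseteq P\cup R\subseteq V(Z)$. ∎

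These sets may divide clusters. The next lemma repairs this.

**Lemma 14.** *Let $U$ be a union of clusters, and let $Z\subseteq U$ have $\lambda(Z)\le b$. In polynomial time we can find a union of clusters $Z'\subseteq U$ and a set $F$ of at most $b$ nodes such that $\operatorname{bd}(Z')\subseteq F$, and $V(Z)\cap\operatorname{bd}(Y)\subseteq F$ for every cluster $Y\subseteq U\setminus Z'$.*

*Proof.* Let $N$ be the union of the boundaries of the clusters in $U$. Start with $F=\operatorname{bd}(Z)\cap N$. For each cluster $Y\subseteq U$, apply (5) to the partition $(Y\cap Z,\;Y\setminus Z)$. If $|P_2|\le|M|$, put $Y$ in $Z'$ and add $P_2$ to $F$. Otherwise $|P_1|\le|M|$, and we leave $Y$ out and add $P_1$ to $F$. The sets $M$ of different clusters are disjoint subsets of $\operatorname{bd}(Z)\setminus N$, so $|F|\le\lambda(Z)$.

Consider $v\in N\setminus F$. Since $v\notin\operatorname{bd}(Z)$, either all hyperedges containing $v$ belong to $Z$, or none does. In the first case, $v$ lies in the set $P_1$ of every cluster containing it, so all those clusters are in $Z'$. In the second case, $v$ lies in the set $P_2$ of every cluster of $U$ containing it, so none of them is in $Z'$.

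In neither case is $v$ in $\operatorname{bd}(Z')$, or in $V(Z)\cap\operatorname{bd}(Y)$ for a cluster $Y\subseteq U\setminus Z'$. All of these sets lie in $N$, so they lie in $F$. ∎

### 4.2 The exact algorithm

*Proof of Theorem 8.* We define a recursive procedure that computes the table of a nonempty union of clusters $U$ with $\lambda(U)\le2b$. It may merge clusters, but only inside $U$.

1. If $U$ is a cluster, return its table.
2. Otherwise, if $U$ is not well-linked, split it by Lemma 11. Recurse on both parts and combine their tables.
3. Otherwise, if $\lambda(U)\le b$, choose a cluster $Y\subset U$. Recurse on $U\setminus Y$, which has at most $2b$ boundary nodes, and combine the result with the table of $Y$. Then merge $U$ into one cluster.
4. Otherwise, go through each $P\subseteq\operatorname{bd}(U)$ with $|P|\le rk$ and each set $Z$ listed for it by Lemma 13. Apply Lemma 14 to the current clusters to obtain $Z'$ and $F$. Recurse on $Z'$ if it is nonempty. Using $F$, combine its table with those of the clusters in $U\setminus Z'$. Keep the best solution found for each entry $(P,\ell)$.

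In step 4 we have $\lambda(Z')\le b<\lambda(U)$, so $Z'\ne U$. Every recursive call is therefore on a proper subset. By Lemma 14, the combination in step 4 considers every $S\subseteq V(Z)$. Lemma 13 then shows that all entries with $|P|\le rk$ are computed exactly. Complementing $S$ within $V(U)$ gives the entries with $|\operatorname{bd}(U)\setminus P|\le rk$. All other entries are infinite by Lemma 12.

We call the procedure on $\mathcal E$, whose boundary is $\{s,t\}$. Let $m=|\mathcal E|$. Each execution of step 3 ends by merging at least two clusters, so there are fewer than $m$ such executions in total.

Divide the recursion tree into at most $m$ pieces by cutting just below each execution of step 3. Within a piece, step 2 first partitions the initial set into at most $m$ parts. A part that reaches step 4 makes $2^{O(b)}$ calls, all on sets with at most $b$ boundary nodes. Step 2 preserves this bound. Each of these calls therefore splits into at most $m$ parts, all of which reach step 1 or step 3.

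Each piece thus contains $2^{O(b)}m^2$ calls. The work done in a single call is $2^{O(b)}$ times a polynomial, which proves the theorem. ∎

## 5 The Parity Case

When $r$ is even, avoiding splits with odd sides is a system of linear equations over $\mathbb F_2$. The problem then behaves like the nearest codeword problem.

### 5.1 Improving on projection

For finite penalties, let $\sigma$ be the largest ratio $w_j/w_i$ with $i\equiv j\pmod 2$.

**Theorem 15.** *For finite penalties in the parity case, $\mathrm{WghtCBcut}(r,\mathbf w)$ can be approximated within $r\sigma n$.*

The proof is a weighted form of the basis-packing argument for nearest codewords (Berman and Karpinski, 2002; Alon et al., 2009).

*Proof.* Let $w_{\mathrm{even}}$ be the largest penalty with an even index. For each hyperedge $\{v_1,\dots,v_r\}$ of weight $c_e$, write the equation $\sum_ax_{v_a}=0$ with weight $c_ew_{\max}$. Also write the $r-1$ equations $x_{v_1}=x_{v_a}$ for $a\ge2$, each with weight $c_ew_{\mathrm{even}}$. The weight violated by the indicator vector of a cut is between 1 and $r\sigma$ times the cost of that cut.

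Substitute $x_s=1$ and $x_t=0$, and discard equations with no variables left. It suffices to approximate the least violated weight, $\mathit{OPT}$, within a factor $n$.

Call an equation *live* while its residual weight is positive. In each round, choose live equations whose left-hand sides form a basis for those of all live equations, and record a solution to the chosen equations. Then subtract their smallest residual weight from each of them. Every round kills an equation, until a final round with an empty basis. Return the best recorded solution.

Let $x^*$ be optimal, and consider the first round in which $x^*$ satisfies the whole basis. The solution recorded in that round violates the same live equations as $x^*$. Each earlier round subtracted its amount from an equation violated by $x^*$, so these amounts sum to at most $\mathit{OPT}$. A basis has at most $n-2$ members, so the dead equations have total original weight at most $(n-2)\mathit{OPT}$. The recorded solution therefore violates weight at most $(n-1)\mathit{OPT}$. ∎

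For example, with $r=4$ and $w_2=2^{-n}$, the guarantee falls from $2^n$ to $4n$. Distinct indices of equal parity form a hard pair, so $\tau^*\ge\sigma$. By Theorem 3, the ratio $r\sigma n$ is within a factor $O(n)$ of optimal unless $\mathrm P=\mathrm{NP}$.

### 5.2 A nearly matching lower bound for $r=4$

**Theorem 16.** *For every schedule with $w_2<1$, $\mathrm{CBcut}(4,\mathbf w)$ can be approximated within $\min(4n,1/w_2)$. For every $\epsilon>0$, it cannot be approximated within $n^{-\epsilon}\min(n,1/w_2)$ unless $\mathrm P=\mathrm{NP}$.*

We use the following result of Song (2026). Fix $\eta\in(0,1)$. Given a binary system $Hx=y$ in $N$ variables and an integer $\kappa\ge1$, it is NP-hard to distinguish whether some solution has Hamming weight at most $\kappa$ or every solution has weight greater than $N^{1-\eta}\kappa$.

Encoding a dense system directly takes about $N^2$ nodes, which would halve the exponent. We avoid this loss with a recursive product in the style of Arora et al. (1997).

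*Proof.* The upper bound follows from (1) and Theorem 15, since $\sigma=1$.

For the lower bound, choose an integer $d\ge2$ with $3/(d+1)<\epsilon$, and set $\eta=1/d$. We may assume that $H$ has independent rows. We may also assume $\kappa\le N^{1/d}$, because otherwise the second alternative is impossible.

Create a variable $x_\alpha$ for every word $\alpha$ over $[N]$ of length at most $d$. For each word of length less than $d$, impose

$$H\,(x_{\alpha1},\dots,x_{\alpha N})^{\mathsf T}=x_\alpha\,y.$$

Using new variables for partial sums, rewrite each such system as at most $N^2$ homogeneous equations, each on one, two or three distinct variables. There are $O(N^{d+1})$ variables in all. Make them nodes, and let the variable of the empty word be the source.

Add a complete 4-uniform hypergraph on a set $T$ containing the sink, so that $n=\Theta(N^{d+1})$ and $|T|\ge n/2$. Let $G=N^{d-1}$. For each equation, include $G$ distinct hyperedges obtained by padding its variables with nodes of $T$. For each word $\alpha$ of length $d$, include one hyperedge consisting of $x_\alpha$ and three nodes of $T$. Repeated hyperedges are kept once. When $T$ is on the sink side, the hyperedges of an equation are 1-splits exactly when that equation is violated.

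Suppose $Hx=y$ has a solution of weight at most $\kappa$. Set $x_\alpha$ to the product of the coordinates of this solution indexed by the letters of $\alpha$, and set the partial sums accordingly. All equations hold. At most $N$ words of length $d$, and at most $dN$ shorter words, have value 1. The system of a word with value 0 involves only variables equal to 0, so its hyperedges are unsplit. The cut therefore costs at most $N+d\,w_2GN^3$.

Now suppose every solution has weight greater than $N^{1-1/d}$. For large $N$, a cut of cost less than $G$ can neither divide $T$ nor violate an equation. Every word of value 1 and length less than $d$ then has more than $N^{1-1/d}$ children of value 1. Starting from the source, we obtain more than $G$ words of length $d$ and value 1, each giving a 1-split. Hence every cut costs at least $G$.

The gap is

$$\frac{G}{N+d\,w_2GN^3}=\Omega\!\left(\frac{\min(n,1/w_2)}{N^3}\right).$$

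Since $N^3=O(n^{3/(d+1)})$, this exceeds $n^{-\epsilon}\min(n,1/w_2)$ for large $n$. ∎

## 6 Conclusion

For simple unweighted 4-uniform hypergraphs, our results determine the exponent of approximability at every polynomial growth rate, assuming $\mathrm P\ne\mathrm{NP}$. If $w_2=\Theta(n^a)$, the exponent is $\min(a,3)$ for $a\ge0$ and $\min(-a,1)$ for $a\le0$. Projection therefore attains the optimal exponent exactly when $-1\le a\le3$. At $w_2=\infty$, ETH places the threshold at $n^3/\log n$.

Three gaps remain. The constant $c$ in Theorem 3 comes from Ramsey's theorem and is very small, so we do not determine the leading constant of the optimal ratio. For general penalties, a power of $\log\log n$ separates Theorems 3 and 7. Finally, for even $r\ge6$, our bounds for the weighted parity case can differ by a factor of order $n$.
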